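# Exact Duality for Non-degenerate Logarithmic REMs on Smooth Curves: Analytic Continuation through the Freezing Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the duality $\beta\to1/\beta$, found by Fyodorov, Le Doussal and Rosso from exact formulas for the circle and the interval, extends to models with no known exact solution. We consider any non-degenerate Gaussian field on a finite union of compact arcs and loops whose covariance is $-2\ln|x-x'|$ plus a $\mathcal C^2$ function. We allow a piecewise $H^1$ background potential with finitely many logarithmic charges, provided they do not bind at the critical temperature. With a model-independent normalization, the generating function of the partition function is holomorphic in $Q=\beta+1/\beta$ on a complex neighbourhood of $[2,\infty)$, including the freezing point $Q=2$. It therefore continues analytically from the high temperature phase through $\beta=1$, and the continuation is exactly self-dual. Consequences for the free energy cumulants and the averaged Gibbs measure are derived.

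## 1. Introduction

Random Energy Models (REM) with logarithmic correlations describe directed polymers on trees [2] and a particle in the potential of a two-dimensional Gaussian Free Field (GFF) [3]. In the continuum limit the normalized partition function $z_\beta$ is the mass of a Gaussian multiplicative chaos. The freezing transition, at $\beta=1$ in our units, is best described by the generating function
$$g_\beta(y)=\mathbb E\exp(-e^{\beta y}z_\beta). \tag{1}$$

Fyodorov and Bouchaud [4] computed (1) for the circle. Fyodorov, Le Doussal and Rosso (FLR) [1], and independently Ostrovsky [5], treated the interval by continuing the Selberg integral. FLR observed that both answers, although derived for $\beta<1$, make sense for all $\beta>0$ and satisfy
$$g_\beta(y)=g_{1/\beta}(y) \tag{2}$$
after a suitable normalization. They deduced that all odd derivatives in $\ln\beta$ vanish at the transition, proposed that duality is tied to freezing, and asked which models obey it.

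The two exact formulas have since been proved by Remy [6] and by Remy and Zhu [7]. Further exact results for these geometries are in [8, 9]. Freezing and convergence of the extremum have been established for broad classes of fields without using duality [10]. In the physics literature, duality has been checked in other solvable cases [11, 12] and underlies the freezing-duality conjecture [13].

For general fields, the chaos is analytic in $\beta$ strictly inside the high temperature phase [14] (see also [15]) and has a renormalized limit as $\beta\uparrow1$ [16]. These results do not give a meaning to (2), whose right-hand side requires an analytic continuation across the phase transition. Even a complete asymptotic expansion at $\beta=1$ would not suffice, since it might diverge or fail to represent the function.

Our aim is to construct this continuation, and prove (2), for every non-degenerate logarithmic REM on a compact smooth curve. On a tree, duality reflects the fact that a travelling wave depends on $\beta$ only through its velocity $Q=\beta+1/\beta$ [2, 13]. We obtain an exact analogue of the travelling wave equation by conditioning on the noise that crosses the ends of an interval. We extend this equation to complex $Q$ and show that its linearization is non-degenerate modulo translations, even at $Q=2$. The formula of [7] is used only for moment bounds and to fix the translation.

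Several tools are borrowed. The white noise representation is the cone construction of [17], whose dyadic decomposition was used in [18]. Gluing functions of boundary data is in the spirit of [19], and exponential weights are classical for travelling fronts [20]. Lemma 9 uses the spine change of measure [21], and Appendix C adapts the decompositions of [14, 22].

## 2. Model and duality relation

### 2.1 Curve model

Let $\Lambda$ be a finite disjoint union of compact intervals and circles, and let $|x-x'|$ denote distance along a component. Let $V$ be a centered Gaussian field on $\Lambda$ whose covariance $C$ satisfies the following two conditions.

**(H1)** $C$ is $\mathcal C^2$ off the diagonal, and $C(x,x')+2\ln|x-x'|$ extends to a $\mathcal C^2$ function near the diagonal. Its diagonal value is denoted $C_0(x)$.

**(H2)** $C(\psi,\psi)>0$ for every non-zero real distribution $\psi\in H^{-1/2}$ supported in $\Lambda$.

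The Dirichlet GFF of a bounded domain, sampled along disjoint simple $\mathcal C^3$ curves inside it, satisfies both. So does the full plane GFF along such curves in an open disk of radius one. Indeed, in the unit disk $-\ln|z-z'|$ exceeds the Green function by the positive kernel $\sum_n\Re(z\bar z')^n/n$. This includes the FLR interval.

A *background* is a real function $U$ for which $\Lambda$ can be cut into finitely many arcs $(a,b)$, on each of which
$$U(x)=q\ln(x-a)+q'\ln(b-x)+\text{an }H^1\text{ function}.$$
The numbers $q,q'$ are the *charges*. They may vanish, and $U$ may jump between arcs. For $0<\beta<1$ put
$$z_\beta[U]=c_\beta\int_\Lambda e^{\beta U(x)+\beta^2C_0(x)/2}:\!e^{-\beta V(x)}\!:dx,\qquad c_\beta=\frac{\Gamma(1-\beta^2)}{2\pi},\qquad Q=\beta+\frac1\beta . \tag{3}$$
Here $:\!e^{X}\!:\,=e^{X-\mathbb EX^2/2}$, understood as a multiplicative chaos. The factor involving $C_0$ corresponds to the prefactor $\epsilon^{\beta^2}$ in [1]. Finally set
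$$\mathcal Q=\{Q\ge2:\ Q+q>0\text{ for every charge }q\},\qquad \chi(y)=\mathbf 1_{y<0}.$$
The edge exponent of [1] is $a=\beta q$, so $Q+q>0$ is their no-binding condition $a>-1-\beta^2$.

### 2.2 Duality

We write $\lesssim$ for an inequality up to a constant factor.

**Theorem 1.** *Assume (H1) and (H2), and let $U$ be a background. There are an open set $\Omega\subset\mathbb C$ containing $\mathcal Q$ and a holomorphic function $G$ on $\Omega\times H^1(\Lambda;\mathbb C)$ such that*
$$\mathbb E\exp(-z_\beta[U+\varphi])=G(\beta+1/\beta,\varphi) \tag{4}$$
*for all real $\varphi\in H^1(\Lambda)$ and all $\beta\in(0,1)$ with $\beta+1/\beta\in\mathcal Q$. Every $(Q,\varphi)$ has a neighbourhood on which, for some $c>0$,*
$$|G(Q,\varphi+y)-\chi(y)|\lesssim e^{-c|y|},\qquad y\in\mathbb R. \tag{5}$$

Let $g_\beta$ be given by (1) with $z_\beta=z_\beta[U]$. Let $F=-\beta^{-1}\ln z_\beta$, with cumulants $\langle F^n\rangle_c$. Write $\langle\varphi\rangle_\beta$ for the average of $\varphi$ under the normalized measure in (3).

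**Corollary 2.** *Assume in addition that all charges exceed $-2$. The following functions of $\beta\in(0,1)$ extend to real analytic functions on $(0,\infty)$ that are invariant under $\beta\to1/\beta$:*

1. *$g_\beta(y)$, for each $y\in\mathbb R$;*
2. *$\langle F^n\rangle_c+(-1)^n(n-1)!\,\zeta(n)\beta^{-n}$, for each $n\ge2$;*
3. *$\mathbb E\langle\varphi\rangle_\beta$, for each real $\varphi\in H^1(\Lambda)$.*

*Near $\beta=1$ each is the sum of a convergent power series in $(1-\beta)^2/\beta$. In particular,*
$$\lim_{\beta\uparrow1}\partial_\beta\langle F^n\rangle_c=(-1)^n\,n!\,\zeta(n),\qquad n\ge2 .$$
*Statements 2 and 3 remain true if (H2) holds only for $C$ plus a positive constant, as on the unit circle.*

*Proof.* Now $\mathcal Q=[2,\infty)$ and $Q-2=(1-\beta)^2/\beta$. Statement 1 is (4) with $\varphi=y$.

Let $Y=F+\beta^{-1}\ln\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Then $\mathbb P(Y>y)=g_\beta(y)$, so $\mathbb EY^n=n\int y^{n-1}(g_\beta-\chi)\,dy$. By (5), the moments of $Y$ for the background $U+\varphi$ are holomorphic in $(Q,\varphi)$. The quantities in statement 2 are the cumulants of $Y$. The quantity in statement 3 is minus the derivative of $\mathbb EY$ in the direction $\varphi$.

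Finally, adding an independent Gaussian constant to $V$ adds the same constant to $Y$ and leaves the Gibbs measure unchanged. ∎

### 2.3 Known results for the interval

We use two results for the covariance $-2\ln|x-x'|$ on $[0,1]$.

The first is [7, Theorem 1.1], rewritten using the shift relation of the double gamma function $\Gamma_\beta$. Let $U=q\ln[x(1-x)]$ with $Q+q>0$, and let $s>-\min(1/\beta,Q+q)$. Then
$$\mathbb E\,z_\beta^{-s/\beta}=\Gamma(1+\beta s)\,\frac{\Gamma_\beta(Q+s)\,\Gamma_\beta(Q+q+s)^2\,\Gamma_\beta(2Q+2q+s)}{\Gamma_\beta(Q)\,\Gamma_\beta(Q+q)^2\,\Gamma_\beta(2Q+2q+2s)} . \tag{6}$$
The function $\Gamma_\beta(x)=\Gamma_{1/\beta}(x)$ is jointly holomorphic and non-zero near $\beta>0$, $x>0$. For $q=0$ it follows that each moment of real order less than one is bounded, locally uniformly in $\beta$ and up to $\beta=1$.

The second is that the measure $c_\beta:\!e^{-\beta V}\!:dx$ is continuous in $\beta\in(0,1)$ [14] and converges as $\beta\uparrow1$ [16, Powell, Theorem 3.1]. Both statements hold in probability for the vague topology on $(0,1)$.

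We also use the Cameron–Martin and Feldman–Hájek theorems, and Nelson's theorem [23]. The last says that the second quantization of an operator of norm $\varrho\le1$ is a contraction $L^r\to L^p$ when $r-1\ge\varrho^2(p-1)$. On centered $L^2$ functions its norm is at most $\varrho$.

## 3. A recursion relation on the interval

### 3.1 Conditional generating function

Represent an interval $(l,l')$ by a point of the half-plane $l<l'$, with the affine invariant measure $\nu=dl\,dl'/(l'-l)^2$. Thus
$$\nu\big((a,b)\times(c,d)\big)=\ln\frac{(c-a)(d-b)}{(c-b)(d-a)} .$$
A *noise of drift $Q$* is a Gaussian random measure $W$, independent on disjoint sets, such that $W(S)$ has mean $-Q\nu(S)$ and variance $2\nu(S)$. Write $W^0$ for its centered version. For $Q=\beta+1/\beta$,
$$e^{\beta W(S)}=e^{-\nu(S)}:\!e^{\beta W^0(S)}\!: . \tag{7}$$

For $J=(a,b)$ define
$$X_J(x)=W^0(a<l<x<l'<b),\qquad \mu_\beta^J(dx)=\frac{c_\beta\,(b-a)}{(x-a)(b-x)}:\!e^{\beta X_J(x)}\!:dx .$$
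Each $\mu^J_\beta$ is an affine copy of $\mu_\beta=\mu_\beta^{(0,1)}$. In the coordinate $t=\ln\frac{x}{1-x}$, the field $X_{(0,1)}$ has covariance $-2\ln(1-e^{-|t-t'|})$, and $\mu_\beta$ is stationary.

The intervals that cross exactly one end of $(0,1)$ give two independent noises on $(0,1)$,
$$A(dx)=W\big((-\infty,0)\times dx\big),\qquad B(dx)=W\big(dx\times(1,\infty)\big),$$
with intensities $dx/x$ and $dx/(1-x)$. A *state* is a pair $\sigma=(y,\omega)$ with $y\in\mathbb R$ and $\omega=(A,B)$. It defines the continuous function
$$u_\sigma(x)=y+A(x,1)+B(0,x).$$
If $\omega$ has drift $Q_0$, then (7) gives
$$e^{\beta u_\sigma}\mu_\beta(dx)=c_\beta\, e^{\beta y}\,[x(1-x)]^{\beta(Q_0-Q)}:\!e^{\beta X(x)}\!:dx, \tag{8}$$
where $X$ has covariance $-2\ln|x-x'|$. By Section 2.3, $\mu_\beta$ extends continuously to $\beta=1$.

For a real function $w=q\ln x+w_0$ with $w_0\in H^1(0,1)$, define
$$f^w_\beta(\sigma)=\mathbb E\exp\Big(-\int_0^1e^{\beta(u_\sigma+w)}d\mu_\beta\Big),\qquad 0<\beta\le1, \tag{9}$$
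where only $\mu_\beta$ is averaged.

Every subinterval $J$ has a state $\sigma_J=(y_J,\omega_J)$. Here $y_J-y$ is the noise of the intervals containing $J$ but not $(0,1)$. The pair $\omega_J$ is defined from $J$ as $\omega$ was from $(0,1)$, and is then rescaled. It has the law of $\omega$ and is independent of $y_J$.

Let $J_-=(0,\frac12)$ and $J_+=(\frac12,1)$, and let $W_*$ be the restriction of $W$ to $J_-\times J_+$. Up to rescaling, the states of the two halves are
$$\begin{aligned}\sigma_-&=\big(y+A(J_+),\ A|_{J_-},\ B|_{J_-}+W_*(\cdot\times J_+)\big),\\ \sigma_+&=\big(y+B(J_-),\ A|_{J_+}+W_*(J_-\times\cdot),\ B|_{J_+}\big).\end{aligned} \tag{10}$$
When $W_*$ has drift $Q$, (7) shows that $\mu_\beta(dx)=e^{\beta W_*((0,x)\times J_+)}\mu_\beta^{J_-}(dx)$ on $J_-$, and similarly on $J_+$. The measures $\mu_\beta^{J_\pm}$ and the noise $W_*$ are independent. Hence, for $\beta<1$ and every state,
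$$f_\beta^w(\sigma)=\mathbb E_*^{Q}\big[f_\beta^{w_-}(\sigma_-)\,f_\beta^{w_+}(\sigma_+)\big],\qquad w_-(x)=w(\tfrac x2),\quad w_+(x)=w(\tfrac{1+x}2), \tag{11}$$
where $\mathbb E^Q_*$ averages $W_*$ with drift $Q$. The operation on the right depends on $\beta$ only through $Q$.

### 3.2 Function spaces

Fix $\beta_0\in(0,1]$ and put
$$Q_0=\beta_0+1/\beta_0,\qquad \theta(t)=t^2-Q_0t .$$
From now on all noises have drift $Q_0$ unless stated otherwise, so that $\mathbb Ee^{tW(S)}=e^{\theta(t)\nu(S)}$. Let $\xi$ be a variable with the common law $N(-Q_0\ln2,2\ln2)$ of $A(J_+)$ and $B(J_-)$.

For a measurable complex function $h$ of the state, write
$$\bar h(y)=\mathbb Eh(y,\omega),\qquad |h|_r(y)=\|h(y,\cdot)\|_{L^r}.$$
We identify functions that agree almost surely for every $y$. Given $0<\lambda<\beta_0$ and $p\ge8$, set
$$\|h\|_0=\sup_y\max_{r\in\{2,p\}}e^{2\lambda|y|/r}|h|_r(y).$$
By Hölder's inequality, $|h|_r^r(y)\le e^{-2\lambda|y|}\|h\|_0^r$ for all $r\in[2,p]$.

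For $k\ge1$, let $E_k^-$ average out $A|_{(0,2^{-k})}$ and let $E_k^+$ average out $B|_{(1-2^{-k},1)}$. Put $E_0^\pm=0$ and $T_k^\pm=1-E_k^\pm$. These operators commute. For $\alpha>0$, let $\mathcal B=\mathcal B(\lambda,p,\alpha)$ be the Banach space with norm
$$\|h\|=\sup_{j,k\ge0}2^{\alpha(j+k)}\|T_j^-T_k^+h\|_0 .$$
Decreasing any of the three parameters enlarges $\mathcal B$.

For a square integrable function $D$ of $W_*$, define
$$R^D(h,h')(\sigma)=\mathbb E_*[h(\sigma_-)h'(\sigma_+)D],\qquad R=R^1 .$$
From (10), for $k\ge2$,
$$T_k^-R^D(h,h')=R^D(T_{k-1}^-h,h'),\qquad T_k^+R^D(h,h')=R^D(h,T_{k-1}^+h'). \tag{12}$$
The indices $k=0,1$ will need no separate treatment, since $T_0^\pm=1$ and $\|T_1^\pm h\|_0\le2\|h\|_0$.

The Cauchy–Schwarz inequality gives
$$|R^D(h,h')|_r^{2r}(y)\le\|D\|_2^{2r}\ \mathbb E|h|_{2r}^{2r}(y+\xi)\ \mathbb E|h'|_{2r}^{2r}(y+\xi) \tag{13}$$
for $r\ge2$, and for all $r\ge1$ when $D=1$. At the top exponent $p$ we need a bound that loses no integrability. It is proved in Appendix A.

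**Lemma 3.** *There is a Gaussian variable $\eta$ such that, for $p\ge8$,*
$$|R^D(h,h')|_p^p(y)\lesssim\|D\|_2^p\ \mathbb E|h|_p^p(y+\eta)\ \mathbb E|h'|_p^p(y+\eta).$$

Lemma 3, (13) with $r=2$, and Jensen's inequality imply
$$\|R^D(h,h')\|_0\lesssim\|D\|_2\,\|h\|_0\min(\|h'\|_0,\sup|h'|). \tag{14}$$
The same holds with the roles of $h$ and $h'$ exchanged.

### 3.3 Complex drift

Different drifts give mutually singular laws of $W_*$, because $\nu(J_-\times J_+)=\infty$. However, $(E_k^+h)(\sigma_-)$ and $(E_k^-h')(\sigma_+)$ depend on $W_*$ only through its restriction to
$$S_k=\{(l,l')\in J_-\times J_+:\ l<\tfrac12-2^{-k-1}\text{ or }l'>\tfrac12+2^{-k-1}\},$$
and $\nu(S_k)\le2k\ln2$. With $\delta=Q-Q_0$, the density that changes the drift on $S_k$ to $Q$ is
$$D_k=\exp\big(-\tfrac\delta2W^0(S_k)-\tfrac{\delta^2}4\nu(S_k)\big).$$
It is entire in $\delta$ with values in $L^2$, and $\|D_k\|_2\le2^{k|\delta|^2/2}$.

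**Lemma 4.** *For $|Q-Q_0|^2<2\alpha$ and $h,h'\in\mathbb C\chi+\mathcal B$, the limit*
$$R_Q(h,h')=\lim_{k\to\infty}R^{D_k}(E_k^+h,E_k^-h')$$
*exists, and $R_{Q_0}=R$. The map $(Q,h,h')\mapsto R_Q(\chi+h,\chi+h')-\chi$, for $h,h'\in\mathcal B$, is holomorphic with values in $\mathcal B$.*

*Proof.* Since $D_k$ is a martingale, the difference between the terms of index $k$ and $k-1$ is
$$R^{D_k}\big((T^+_{k-1}-T_k^+)h,\,E_k^-h'\big)+R^{D_k}\big(E^+_{k-1}h,\,(T^-_{k-1}-T_k^-)h'\big).$$
For $h,h'\in\mathcal B$, (12) and (14) bound its norm in $\mathcal B$ by a constant times $2^{k|\delta|^2/2-\alpha k}\|h\|\|h'\|$. If one argument is $\chi$, the same bound holds with its norm replaced by one, because $\chi$ is bounded and $T_k^\pm\chi=0$ for $k\ge1$.

Finally, $R_Q(\chi,\chi)-\chi=\chi(y+A(J_+))\chi(y+B(J_-))-\chi(y)$. Its $L^p$ norm has Gaussian decay in $y$, and it is annihilated by $T_k^\pm$ for $k\geq1$. ∎

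### 3.4 Estimates on the generating function

**Lemma 5.** *Let $w=q\ln x+w_0$ as above, let $p\ge 8$, and let $0<\lambda<\lambda'<\min(\beta_0,(Q_0+q)/2)$. For $\beta\le1$ near $\beta_0$ and every $m>0$,*
$$|1-f_\beta^w|_2(y)\lesssim e^{\lambda'y},\qquad |f^w_\beta|_1(y)\lesssim e^{-my}. \tag{15}$$
*For small $\alpha$, the function $f_\beta^w-\chi$ belongs to $\mathcal B$, is continuous in $\mathcal B$ at $\beta=\beta_0$, and satisfies*
$$f_\beta^w=R_Q(f_\beta^{w_-},f_\beta^{w_+}),\qquad Q=\beta+1/\beta. \tag{16}$$

*Proof.* Let $I_j=\{j\le\ln\frac x{1-x}<j+1\}$ for $j\in\mathbb Z$, and let $t=\lambda'/\beta<1$. Use (8) with drift $Q$, the independence of $u_\sigma$ and $\mu_\beta$, and the moment bounds from (6). They give
$$\mathbb E\mu_\beta(I_j)^t\lesssim1,\qquad \mathbb E\mu_\beta([\tfrac14,\tfrac34])^{-m}\lesssim1 .$$
The first bound is uniform in $j$ by stationarity. For the second, recall that by scaling the mass of a subinterval in the interval model is a lognormal multiple of an independent copy of $z_\beta$. Both bounds pass to $\beta=1$ by Fatou's lemma. The negative moments and $e^{-z}\lesssim z^{-m}$ give the second part of (15).

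Since $1-e^{-z}\le z^t$, deleting some of the $I_j$ from the integral in (9) changes $f_\beta^w$ by at most a constant times the sum, over the deleted indices, of $\sup_{I_j}e^{\lambda'(u_\sigma+w)}$. We have $2\lambda'<\min(Q_0,Q_0+q)$. A Gaussian computation and Doob's inequality therefore give
$$\Big\|\sup_{I_j}e^{\lambda'(u_\sigma+w)}\Big\|_{L^2}\lesssim e^{\lambda'y-c|j|} \tag{17}$$
for some $c>0$. Deleting all the $I_j$ gives the first part of (15).

Deleting those that meet the end segment of length $2^{-k}$ produces a function fixed by the corresponding $E_k^\pm$. Thus $|T_k^\pm f_\beta^w|_2(y)\lesssim e^{\lambda'y}2^{-ck}$ for $k\ge1$. All these functions are bounded. Taking a geometric mean with (15), we find $c'>0$ such that, for $r\in\{2,p\}$,
$$|T_j^-T_k^+(f_\beta^w-\chi)|_r^r(y)\lesssim e^{-(\lambda+\lambda')|y|}\,2^{-c'(j+k)} .$$
For $\alpha<c'/p$ this proves membership in $\mathcal B$. It also shows that large $|y|+j+k$ contribute uniformly little to the norm. The continuity of $\mu_\beta$ and (17) give $|f^w_\beta-f^w_{\beta_0}|_p\to0$ locally uniformly in $y$. Continuity in $\mathcal B$ follows.

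Estimate (17) also holds for any position-dependent drift that is uniformly close to $Q_0$. Comparing again with the truncated integral, we obtain, under any such law,
$$E_k^\pm f_\beta^w\to f_\beta^w\quad\text{and}\quad E_k^-E_k^+f_\beta^w\to f_\beta^w\qquad\text{in }L^1. \tag{18}$$
If $\omega$ has drift $Q_0$ and $W_*$ has drift $Q$, the noises in $\sigma_\pm$ have drifts between $Q_0$ and $Q$. So (18) identifies the limit defining $R_Q$ with the right side of (11). This proves (16) for $\beta<1$, and continuity gives the case $\beta=\beta_0=1$. ∎

We next show that following a single end of the interval is a contraction.

**Lemma 6.** *Let $2\lambda<Q_0+q$ and $w_0\in H^1(0,1)$. Define*
$$(\tau h)(y,\omega)=h(y-q\ln2,\omega),\qquad \mathcal Nh=R(\tau h,f_{\beta_0}^{w_0}).$$
*Then $\|\mathcal N^nh\|_0\lesssim2^{-\alpha_1n}\|h\|_0$, where $\alpha_1=2\lambda(Q_0+q-2\lambda)/p$. For small $\alpha$, the operator $1-\mathcal N$ is invertible on $\mathcal B$.*

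*Proof.* Take $J=(0,2^{-n})$ and $r\in\{2,p\}$. Since $0\le f_{\beta_0}^{w_0}\le1$,
$$|\mathcal N^nh|_r^r(y)\le\mathbb E|h|_r^r(y_J-nq\ln2)\le2^{-p\alpha_1n}e^{2\lambda y}\|h\|_0^r .$$
This is the required bound for $y\le0$. For $y>0$, use it with $n-1$ in place of $n$, and apply Lemma 3 and the second part of (15) to the last step.

For $\rho\in\mathcal B$, the equation $h=\mathcal Nh+\rho$ therefore has a unique solution of finite norm $\|\cdot\|_0$, and $\|h\|_0\lesssim\|\rho\|_0$. By (12), $T_j^-h=\mathcal NT_{j-1}^-h+T_j^-\rho$. For $\alpha<\alpha_1$, iteration gives $\|T_j^-h\|_0\lesssim2^{-\alpha j}\|\rho\|$. Finally,
$$T_j^-T_k^+h=R(\tau T_{j-1}^-h,\,T_{k-1}^+f_{\beta_0}^{w_0})+T_j^-T_k^+\rho,$$
so (14) and Lemma 5 give $\|h\|\lesssim\|\rho\|$. ∎

## 4. The linearized recursion at and above the critical temperature

Let $f=f^0_{\beta_0}$, and define
$$\mathcal Lh=R(h,f)+R(f,h),\qquad \mathcal Ph=R(h,1)+R(1,h),\qquad \mathcal V=\mathcal P-\mathcal L,\qquad I(h)=\int\bar h\,dy .$$
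Note that $|\mathcal Lh|\le\mathcal P|h|$ pointwise.

We have $1+\theta(t)=(t-\beta_0)(t-1/\beta_0)$. The entire function $1-2^{1+\theta(t)}$ tends to one at infinity in vertical strips. Its only zero on the line $\Re t=\beta_0$ is $\beta_0$. This zero is simple if $\beta_0<1$ and double if $\beta_0=1$.

Choose $0<\kappa\le\beta_0/5$ so small that:

- there is no other zero in the strip $|\Re t-\beta_0|\le2\kappa$;
- $\theta<-3/4$ on $[\beta_0-\kappa,\beta_0+\kappa]$;
- $\beta_0+\kappa<1$ if $\beta_0<1$.

In this section we take
$$\lambda=\beta_0-\kappa,\qquad \lambda_+=\min(\beta_0+\kappa,1).$$

**Proposition 7.** *For every $p\ge8$ and all sufficiently small $\alpha$,*
$$\|h\|\lesssim\|h-\mathcal Lh\|+|I(h)|,\qquad h\in\mathcal B .$$

The proof uses the auxiliary spaces $\mathcal X_{r,t}$ with norms $\|h\|_{r,t}=\sup_ye^{-ty}|h|_r(y)$. Both $\mathcal P$ and $\mathcal L$ are bounded on them.

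### 4.1 The free operator

We have $\mathcal P^nh=\sum_J\mathbb E[h(\sigma_J)\mid\omega]$, where $J=(a,b)$ runs over the dyadic intervals of length $2^{-n}$. Suppose $J$ is the $j$-th such interval from the nearer end of $(0,1)$. Put $d_J=b(1-a)$, so that $j/2\le2^nd_J\le j$. Then
$$y_J=y+\xi_J+\eta_J,\qquad \xi_J=A(b,1)+B(0,a),\qquad \eta_J=W\big((0,a)\times(b,1)\big).$$
The variables $\xi_J$ and $\eta_J$ are noises of sets of measure $\ln(1/d_J)$ and $\ln(2^nd_J)$. They are independent of each other and of $(\omega_J,\omega|_J)$.

The fractions of the two intensities of $\omega_J$ that are inherited from $\omega$ are $(x-a)/x$ and $(b-x)/(1-x)$. Both are at most $1/j$ on $J$. So $\Pi_J\Phi=\mathbb E[\Phi(\omega_J)\mid\omega]$ is the second quantization of an operator of norm at most $j^{-1/2}$. Nelson's theorem, and interpolation between $L^1$ and $L^2$, give
$$\|\Pi_J\Phi-\mathbb E\Phi\|_r\le2j^{-1/4}\|\Phi\|_r\quad(r=\tfrac43,\,2),\qquad \|\Pi_J\Phi\|_p\le\|\Phi\|_{(p+1)/2}\quad(j\ge2). \tag{19}$$

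**Lemma 8.** *The operator $1-\mathcal P$ is invertible on $\mathcal X_{2,\lambda}$ and on $\mathcal X_{4/3,\lambda}$. If*
$$|v|_{4/3}(y)\le\min(1,e^{(\beta_0+\kappa)y})\qquad\text{and}\qquad\int e^{-\beta_0y}\,\bar v(y)\,dy=0,$$
*then $\|(1-\mathcal P)^{-1}v\|_{4/3,\lambda_+}\lesssim1$.*

*Proof.* Let $(r,t)$ be one of $(2,\lambda)$, $(\frac43,\lambda)$, $(\frac43,\lambda_+)$, and suppose $\bar h=0$. By (19) and Minkowski's inequality,
$$\frac{\|\mathcal P^nh\|_{r,t}}{\|h\|_{r,t}}\lesssim\sum_Jj^{-1/4}\,\mathbb Ee^{t\eta_J}\,\|e^{t\xi_J}\|_r\lesssim\sum_{j\le2^{n-1}}j^{\theta(t)-1/4}(j2^{-n})^{t(Q_0-rt)} .$$
This tends to zero by dominated convergence, because $\theta(t)<-3/4$ and $rt<Q_0$. So $\mathcal P$ has spectral radius less than one on centered functions.

The mean obeys the closed relation $\overline{\mathcal Ph}=\mathcal K\bar h$, where $\mathcal K\psi(y)=2\mathbb E\psi(y+\xi)$. The convolution $\mathcal K$ multiplies $e^{ty}$ by $2^{1+\theta(t)}$. Define
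$$k(y)=\frac1{2\pi i}\int_{\Re t=\lambda}\frac{2^{1+\theta(t)}}{1-2^{1+\theta(t)}}\,e^{ty}\,dt .$$
Moving the contour gives
$$k(y)=O(e^{(\beta_0-2\kappa)y})\quad(y>0),\qquad k(y)=(k_0+k_1y)e^{\beta_0y}+O(e^{(\beta_0+2\kappa)y})\quad(y<0),$$
where $k_1=0$ unless $\beta_0=1$. Thus $e^{-\lambda y}k$ is integrable, and $\psi\mapsto\psi+k*\psi$ inverts $1-\mathcal K$ on functions that are $O(e^{\lambda y})$. Now $1-\mathcal P$ is invertible on the centered subspace and on the quotient by it, so it is invertible.

For the last assertion let $h=(1-\mathcal P)^{-1}v$. The function $k-(k_0+k_1y)e^{\beta_0y}$ is integrable against $e^{-(\beta_0+\kappa)y}$ on $\mathbb R$. The vanishing integral of $\bar v$ therefore gives
$$\bar h(y)=-k_1e^{\beta_0y}\int xe^{-\beta_0x}\bar v(x)\,dx+O(e^{(\beta_0+\kappa)y}).$$
Use this for $y<0$, and $|\bar h|\lesssim e^{\lambda y}$ for $y\ge0$. We get $|\bar h|\lesssim e^{\lambda_+y}$.

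The centered function $h-\bar h$ solves $(1-\mathcal P)(h-\bar h)=v-(1-\mathcal P)\bar h$. The right side is centered and bounded in both $\mathcal X_{4/3,\lambda}$ and $\mathcal X_{4/3,\lambda_+}$. Its Neumann series converges in both spaces, which completes the proof. ∎

### 4.2 Decay of perturbations

**Lemma 9.** *For each $y$ there are numbers $\varepsilon_n(y)\to0$ such that $|\mathcal L^nh|_1(y)\le\varepsilon_n(y)\|h\|_{4/3,\lambda_+}$.*

*Proof.* If $\beta_0<1$, the bound $|\mathcal L^nh|\le\mathcal P^n|h|$ gives $\varepsilon_n(y)=2^{n(1+\theta(\lambda_+))}e^{\lambda_+y}$, and $1+\theta(\lambda_+)<0$.

Now let $\beta_0=1$ and $\|h\|_{4/3,1}\le1$. For $J$ of generation $n$, let $J_k$ be its ancestor of generation $k$, and let $J_k'$ be the sibling of $J_k$. Then
$$\mathcal L^nh=\sum_J\mathbb E[h(\sigma_J)\Psi_J\mid\omega],\qquad \Psi_J=\prod_{k=1}^nf(\sigma_{J_k'})\in[0,1].$$
Let $\widehat{\mathbb E}_J$ be expectation with density $2^ne^{y_J-y}$. Since $y_J$ and $\omega_J$ are independent, $\mathbb E[|h(\sigma_J)|^{4/3}e^{-y_J/3}]\le2^{-n}e^y$. Hölder's inequality gives
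$$\mathbb E[|h(\sigma_J)|\Psi_J]\le2^{-n}e^y(\widehat{\mathbb E}_J\Psi_J)^{1/4}.$$

The change of measure adds $2\nu$ to $W$ on the intervals containing $J$ but not $(0,1)$. So $(y_{J_k})_{k\le n}$ becomes a centered Gaussian random walk, whose law does not depend on $J$.

Suppose this walk first exceeds a level $H$ at a time $k<n$. This event is determined by the intervals containing $J_k$. Apart from the additive constant $y_{J_k}$, the state of $J'_{k+1}$ depends only on other intervals. The change of measure can only raise the noise of those intervals, and $f$ is decreasing in $u_\sigma$. Hence
$$\widehat{\mathbb E}_J\Psi_J\le\widehat{\mathbb P}_J\Big(\max_{k<n}y_{J_k}\le H\Big)+\mathbb E\bar f(H+\xi).$$
The right side does not depend on $J$. It tends to zero when first $n\to\infty$ and then $H\to\infty$. Summing over the $2^n$ intervals finishes the proof. ∎

### 4.3 Proof of Proposition 7

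We first prove the estimate for the norm $\|\cdot\|_0$. If it fails, there are $h_i$ with
$$\|h_i\|_0=1,\qquad \rho_i=h_i-\mathcal Lh_i,\qquad \|\rho_i\|_0\to0,\qquad I(h_i)\to0 .$$

*Step 1: local convergence.* By (13) and (15),
$$|\mathcal Vh|_{4/3}(y)\lesssim\|h\|_0\min(1,e^{3\lambda y/2}),$$
and $3\lambda/2\ge\beta_0+\kappa$. So $I_*(h)=\int e^{-\beta_0y}\,\overline{\mathcal Vh}\,dy$ is a bounded linear functional.

Let $f'=\partial_yf$. The inequality $ze^{-z}\le\min(1-e^{-z},e^{-z/2})$ and (15) show that $\|f'\|_0<\infty$. Differentiating $f=R(f,f)$ gives $\mathcal Lf'=f'$. Moreover $I(f')=-1$, and $I_*(f')<0$ because $f'<0$ and $1-f>0$ almost surely.

Choose bounded numbers $t_i$ such that $\tilde h_i=h_i-t_if'$ satisfies $I_*(\tilde h_i)=0$. Then $(1-\mathcal P)\tilde h_i=\rho_i-\mathcal V\tilde h_i$. By Lemma 8, $\tilde h_i=h_i^{(1)}+h_i^{(2)}$, where $h_i^{(1)}\to0$ in $\mathcal X_{4/3,\lambda}$ and $h_i^{(2)}$ is bounded in $\mathcal X_{4/3,\lambda_+}$. Write
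$$\tilde h_i=\sum_{k<n}\mathcal L^k\rho_i+\mathcal L^nh_i^{(1)}+\mathcal L^nh_i^{(2)} .$$
Let $i\to\infty$ and then $n\to\infty$. Lemma 9 gives $|\tilde h_i|_1(y)\to0$ for every $y$. Dominated convergence gives $I(\tilde h_i)\to0$, and hence $t_i\to0$. By interpolation and dominated convergence,
$$\int|h_i|_r(y)\,dy\to0\qquad\text{for }2\le r<p. \tag{20}$$

*Step 2: the exponent 2.* Fix $\lambda'\in(\lambda,\beta_0)$. By (13) and (15),
$$|\mathcal Vh_i|_2(y)\lesssim\big(\mathbb E|h_i|_4^4(y+\xi)\big)^{1/4}\min(1,e^{\lambda'y/2}).$$
The first factor is $O(e^{-\lambda|y|/2})$, and it tends to zero uniformly by (20). Since $\lambda'>\lambda$, we get $\|\mathcal Vh_i\|_{2,\lambda}\to0$. Lemma 8 then gives $\|h_i\|_{2,\lambda}\to0$.

*Step 3: the exponent $p$.* We have
$$|h_i|\le\sum_{k<n}\mathcal P^k|\rho_i|+\sum_J\mathbb E\big[|h_i(\sigma_J)|\,\big|\,\omega\big].$$
Each of the two end intervals contributes at most $2^{n\theta(2\lambda)/p}$ in $\mathcal X_{p,2\lambda/p}$, and $\theta(2\lambda)<0$.

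For any other $J$, (19) bounds the $p$-th moment of its term by $\mathbb E|h_i|_r^p(y_J)$, where $r=(p+1)/2$. For fixed $n$ this is $O(e^{-2\lambda p|y|/r})$, and it tends to zero uniformly by (20). As $p/r>1$, these terms tend to zero in $\mathcal X_{p,2\lambda/p}$. Letting $i\to\infty$ and then $n\to\infty$ gives $\|h_i\|_{p,2\lambda/p}\to0$.

*Step 4: large $y$.* Steps 2 and 3 show that $\|h_i\mathbf 1_{y\le H}\|_0\to0$ for every $H$. By Lemma 3 and (15), $|\mathcal Lh_i|_p(y)\lesssim e^{-2y}$ for $y>0$. Hence $\|h_i\mathbf 1_{y>H}\|_0\le\|\rho_i\|_0+O(e^{-H})$. This contradicts $\|h_i\|_0=1$.

*Step 5: the full norm.* Let $h\in\mathcal B$ and $\rho=h-\mathcal Lh$. Take $\mathcal N$ as in Lemma 6, with $q=0$ and $w_0=0$. By (12),
$$T_j^-h=\mathcal NT^-_{j-1}h+R(T_{j-1}^-f,h)+T_j^-\rho .$$
For $\alpha<\alpha_1$, iteration gives $\|T_j^-h\|_0\lesssim2^{-\alpha j}(\|h\|_0+\|\rho\|)$. By reflection the same holds for $T_j^+$. Finally,
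$$T_j^-T_k^+h=R(T_{j-1}^-h,T_{k-1}^+f)+R(T_{j-1}^-f,T_{k-1}^+h)+T_j^-T_k^+\rho .$$
So (14) gives $\|h\|\lesssim\|h\|_0+\|\rho\|\lesssim\|\rho\|+|I(h)|$. ∎

## 5. Analytical continuation on the interval

**Proposition 10.** *Let $\beta_0\in(0,1]$ and $p\ge8$. Let $w=q\ln x+w_0$ with $w_0\in H^1(0,1)$ real and $Q_0+q>0$. There are $\lambda,\alpha>0$ and a holomorphic map $Q\mapsto h^w(Q)\in\mathcal B(\lambda,p,\alpha)$, defined on a complex disk around $Q_0$, such that*
$$f_\beta^w=\chi+h^w(\beta+1/\beta)$$
*for all $\beta\le1$ near $\beta_0$.*

By reflection, the same holds for a charge at the right end. We prove the proposition first for $w=0$.

### 5.1 No edge charges

By (8), $\bar f^0_\beta$ is the generating function of the interval model with charge $Q_0-Q$ at both ends. So $I(f_\beta^0-\chi)$ is the mean of the corresponding variable $Y$ of Section 2.2. Since $\mathbb Ee^{sY}=\Gamma(1+s/\beta)\,\mathbb Ez_\beta^{-s/\beta}$, formula (6) gives
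$$I(f_\beta^0-\chi)=-\gamma_EQ+\psi_\beta(Q)+2\psi_\beta(Q_0)-\psi_\beta(2Q_0),\qquad \psi_\beta=\Gamma_\beta'/\Gamma_\beta ,$$
where $\gamma_E$ is Euler's constant. The right side is holomorphic in $\beta$ and even in $\ln\beta$. It is therefore a holomorphic function $m(Q)$ of $Q=2\cosh\ln\beta$ near $Q_0$, also when $Q_0=2$.

Take $\lambda$ as in Section 4, and consider the holomorphic map
$$\mathcal F(Q,h)=\big(\chi+h-R_Q(\chi+h,\chi+h),\ I(h)-m(Q)\big)\in\mathcal B\times\mathbb C .$$
By Lemma 5, the points $(\beta+1/\beta,\,f_\beta^0-\chi)$ are zeros of $\mathcal F$, and they converge to $(Q_0,f-\chi)$ as $\beta\to\beta_0$. At that point $\partial_h\mathcal F=(1-\mathcal L,I)$, which is bounded below by Proposition 7. Lemma 12 in Appendix B shows that these zeros lie on a holomorphic curve $h^0(Q)$.

### 5.2 Extension to backgrounds and edge charges

Suppose the proposition holds for $w$ and every $p$, and let $w_0\in H^1$. Then $f_\beta^{w+w_0}=\mathcal Sf_\beta^w$, where $\mathcal S$ translates $y$ by $w_0(1)$ and $A$ by $-w_0'(x)dx$.

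The translation of $A$ is a Cameron–Martin shift, so $|\mathcal Sh|_r(y)\lesssim|h|_{2r}(y+w_0(1))$. It also preserves the ranges of the $E_k^\pm$, so $T_j^-T_k^+\mathcal S=T_j^-T_k^+\mathcal S\,T_j^-T_k^+$. Thus $\mathcal S$ maps $\mathcal B(\lambda,2p,\alpha)$ boundedly into $\mathcal B(\lambda/2,p,\alpha)$. Since $\mathcal S\chi-\chi\in\mathcal B$, the proposition holds for $w+w_0$.

It remains to treat $w=q\ln x$. Here $w_-=w-q\ln2$, while $w_+\in H^1$ has already been treated. Take $\lambda$ and then $\alpha$ small. By (16), $h=f^w_\beta-\chi$ solves
$$h-R_Q\big(\tau h,\ \chi+h^{w_+}(Q)\big)=R_Q\big(\tau\chi,\ \chi+h^{w_+}(Q)\big)-\chi .$$
This is a linear equation in $\mathcal B$ whose coefficients are holomorphic in $Q$. At $Q_0$ its operator is $1-\mathcal N$, which is invertible by Lemma 6. Near $Q_0$ the solution is therefore unique and holomorphic. ∎

## 6. Universality: proof of Theorem 1

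### 6.1 Cutting the curve into cells

Regard each interval component of $\Lambda$ as part of a line. For small $\epsilon$, let $W$ now be the noise on the arcs of length at most $\epsilon$, taken independently for the different components. The centered noise of the arcs containing $x$ is a field $X_\epsilon(x)$ with covariance
$$C_\epsilon(x,x')=2\Big(\ln\frac\epsilon t-1+\frac t\epsilon\Big)\mathbf 1_{t<\epsilon},\qquad t=|x-x'| .$$
The following lemma is proved in Appendix C.

**Lemma 11.** *For small $\epsilon$, the form $C-C_\epsilon$ is bounded and coercive on the dual of $H^1(\Lambda)$.*

Fix such an $\epsilon$. We can write $-V=Z^0+X_\epsilon$ in law, where $Z^0$ is an independent continuous Gaussian field whose Cameron–Martin space is $H^1(\Lambda)$.

Cut $\Lambda$ into $N$ cells $J$ of length less than $\epsilon$. We do this so that the restriction of $U$ to each cell, rescaled to $(0,1)$, is a function $w_J$ as in Proposition 10 or its reflection.

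For real $Q$ and $\varphi$, let $\mathbb P^{Q,\varphi}$ be the joint law of the following independent objects:

- the noise $W$, with drift $Q$;
- the field $Z=Z^0+\varphi+Q\ln(\epsilon/e)$;
- on each cell, a Brownian motion $\tilde Z$ with variance $4/\epsilon$ and drift $-2Q/\epsilon$ per unit length.

On a cell $J=(a,b)$, the arcs crossing exactly one end give noises $A^W,B^W$ with intensities $(\frac1{x-a}-\frac1\epsilon)dx$ and $(\frac1{b-x}-\frac1\epsilon)dx$. Put $A'=\frac12(d\tilde Z-dZ)$ and $B'=\frac12(d\tilde Z+dZ)$. Define the state
$$\sigma_J=\big(Z(a)-A'(J)+W(\text{arcs containing }J),\ A^W+A',\ B^W+B'\big).$$
Then $u_{\sigma_J}(x)=Z(x)+W(S_x)$, where $S_x$ is the set of arcs that contain $x$ and are not contained in $J$. We have
$$\nu(S_x)=\ln\frac\epsilon e+\ln\frac{b-a}{(x-a)(b-x)},\qquad \operatorname{Var}Z(x)=C_0(x)-2\ln\frac\epsilon e .$$
For $Q=\beta+1/\beta$, (7) therefore gives, on $J$,
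$$e^{\beta u_{\sigma_J}}\mu_\beta^J(dx)=c_\beta\,e^{\beta\varphi+\beta^2C_0/2}:\!e^{-\beta V}\!:dx .$$
The measures $\mu_\beta^J$ are independent of each other and of all the states. Hence
$$\mathbb E\exp(-z_\beta[U+\varphi])=\mathbb E^{Q,\varphi}\prod_Jf_\beta^{w_J}(\sigma_J). \tag{21}$$

### 6.2 The law of one state

Compare $Z^0|_J$ with a Brownian motion of variance $4/\epsilon$ per unit length, started from an independent standard Gaussian. Both covariance forms are bounded and coercive on the dual of $H^1(J)$. Both kernels equal $-2|x-x'|/\epsilon$ plus a $\mathcal C^2$ function, so their difference is Hilbert–Schmidt on that space. By the Feldman–Hájek and Cameron–Martin theorems, the law of $Z|_J$ is equivalent to that of this Brownian motion.

If $Z|_J$ is replaced by the Brownian motion, then $A'$ and $B'$ become independent noises of intensity $dx/\epsilon$ and drift $Q$. So under $\mathbb P^{Q,\varphi}$ the law of $\sigma_J$ is equivalent to that of a state with $y\sim N(0,1)$ and an independent $\omega$ of drift $Q$.

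The density between two equivalent Gaussian measures lies in $L^r$ for some $r>1$, as one sees by diagonalizing. Fix $Q_0\in\mathcal Q$. By Hölder's inequality, for sufficiently large $p$ and every cell,
$$\|h(\sigma_J+y)\|_{L^{2N}(\mathbb P^{Q_0,0})}\lesssim e^{-2\lambda|y|/p}\,\|h\|_0 . \tag{22}$$
Here $\sigma_J+y$ denotes a shift of the first coordinate. Apply Proposition 10 with this $p$ to all the $w_J$, with common $\lambda$ and $\alpha$.

### 6.3 Summation

For $k\ge0$ and complex $Q$ near $Q_0$, put
$$\Phi_k(Q,y)=\prod_J\big(\chi+E_k^-E_k^+h^{w_J}(Q)\big)(\sigma_J+y).$$
By (22) this is holomorphic in $Q$ with values in $L^2(\mathbb P^{Q_0,0})$, and
$$\|\Phi_k-\Phi_{k-1}\|_2\lesssim2^{-\alpha k}e^{-2\lambda|y|/p}.$$
With $\Phi_{-1}=\chi(y)$, this bound also holds for $k=0$, because the $y_J$ are Gaussian.

The variable $\Phi_k$ depends on $W$ only through arcs that lie in no single cell and cover at least a fraction $2^{-k}$ of some cell. These arcs form a set of measure $O(k+1)$. Let $\mathcal D_k(Q,\varphi)$ be the density of $\mathbb P^{Q,\varphi}$ with respect to $\mathbb P^{Q_0,0}$ on the $\sigma$-field generated by the noise on this set, $Z$ and $\tilde Z$. By the Cameron–Martin formula it extends to an entire $L^2$-valued function of $(Q,\varphi)$, with
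$$\ln\|\mathcal D_k(Q,\varphi)\|_2\lesssim(k+1)|Q-Q_0|^2+\|\varphi\|_{H^1}^2 .$$

Consequently the series
$$G(Q,\varphi;y)=\chi(y)+\sum_{k\ge0}\mathbb E^{Q_0,0}\big[(\Phi_k-\Phi_{k-1})\,\mathcal D_k(Q,\varphi)\big]$$
converges for $Q$ in a small disk around $Q_0$ and all $\varphi\in H^1(\Lambda;\mathbb C)$, uniformly for bounded $\varphi$. Its sum is holomorphic and differs from $\chi(y)$ by $O(e^{-2\lambda|y|/p})$.

For real $\varphi$ and $Q=\beta+1/\beta$, the partial sums equal
$$\mathbb E^{Q,\varphi}\prod_J(E_k^-E_k^+f_\beta^{w_J})(\sigma_J+y).$$
The factors lie in $[0,1]$. By (18) and Section 6.2 they converge in probability to $f_\beta^{w_J}(\sigma_J+y)$. So (21) gives
$$G(Q,\varphi;y)=\mathbb E\exp(-z_\beta[U+\varphi+y]).$$
By the identity theorem, $G(Q,\varphi;y)=G(Q,\varphi+y;0)$ throughout the disk. Thus $G(Q,\varphi)=G(Q,\varphi;0)$ satisfies (4) and (5) there.

If two such disks meet, their intersection is connected and contains a segment of $\mathcal Q$. The local functions therefore agree on it. We take $\Omega$ to be the union of the disks. ∎

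## 7. Conclusion

The duality of [1] holds as an exact identity for every non-degenerate logarithmic REM on a compact smooth curve, provided no charge binds at the critical temperature. Its origin is the recursion (11), which involves the temperature only through $Q$. The solution of this recursion has no singularity at $Q=2$. The map $\beta\mapsto Q$ has a fold there, and this forces both the symmetry (2) and the model-independent slopes of the cumulants. The prescription of the freezing-duality conjecture amounts to keeping $Q=2$ for all $\beta>1$.

As in [1], the continuation to $\beta>1$ is not the generating function of the glass phase, and we prove nothing new about that phase. The proof also gives no explicit size for $\Omega$. Dimension one is used in an essential way: the noise crossing a cut, down to scale $2^{-k}$, has measure $O(k)$, which makes the series in Lemma 4 converge. For a two-dimensional region this measure grows exponentially in $k$, and exact duality in that setting would need a further idea.

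## Appendix A. Proof of Lemma 3

Put $\Xi=(\mathbb E_*|h(\sigma_-)|^4)^{1/4}$ and $\Xi'=(\mathbb E_*|h'(\sigma_+)|^4)^{1/4}$. Then $|R^D(h,h')|\le\|D\|_2\,\Xi\,\Xi'$.

Let $\xi=A(J_+)$ and $\xi'=B(J_-)$, and let $t,t'$ be their standardized versions. By (10), $\Xi$ and $\Xi'$ are conditionally independent given $(\xi,\xi')$. We claim that
$$\mathbb E[\Xi^p\mid\xi,\xi']\lesssim e^{t'^2/3}\,|h|_p^p(y+\xi). \tag{23}$$

The intensity of $W_*(\cdot\times J_+)$ has density $\frac1{1/2-x}-\frac1{1-x}$, which is at least $\frac1{1-x}$. So this noise is, in law, the sum of an independent copy $\tilde B$ of $B|_{J_-}$ and a further independent noise. Let $\tilde t$ be the standardized total mass of $\tilde B$. Gaussian regression on the total masses gives
$$\omega_-=\omega^\circ+(t'+\tilde t)\,\mathbf e,$$
where $\mathbf e$ is deterministic and $\omega^\circ$ is independent of $(\xi,t',\tilde t)$.

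Let $\Phi(v)=\|h(y+\xi,\omega^\circ+v\mathbf e)\|_{L^p(\omega^\circ)}$. Then
$$|h|_p^p(y+\xi)=\frac1{\sqrt{4\pi}}\int\Phi(v)^pe^{-v^2/4}dv .$$
The inequalities of Minkowski and Jensen give
$$\mathbb E[\Xi^p\mid\xi,\xi']^{4/p}\le\frac1{\sqrt{2\pi}}\int\Phi(v)^4e^{-v^2/p}\cdot e^{v^2/p-(v-t')^2/2}\,dv .$$
The last factor is a Gaussian function of $v$ with fixed width and maximum $e^{t'^2/(p-2)}$. Apply Hölder's inequality with exponent $p/4$. Since $\frac p{4(p-2)}\le\frac13$ for $p\ge8$, we obtain (23).

Multiply (23) by its analogue for $\Xi'$ and integrate over the independent variables $\xi,\xi'$. This proves the lemma, with $\eta$ having the mean of $\xi$ and three times its variance. ∎

## Appendix B. An implicit function lemma

The following form of the method of majorants does not require surjectivity.

**Lemma 12.** *Let $\mathcal F(\delta,h)$ be holomorphic near $(0,0)\in\mathbb C\times\mathcal B$ and polynomial in $h$, with values in a Banach space. Suppose $\mathcal T=\partial_h\mathcal F(0,0)$ is bounded below, and $\mathcal F$ has zeros $(\delta_i,h_i)\to(0,0)$ with $\delta_i\ne0$. Then the zeros of $\mathcal F$ near $(0,0)$ form the graph of a holomorphic function $h(\delta)$.*

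*Proof.* By continuity of $\partial_h\mathcal F$, near the origin we have
$$\|h-h'\|\lesssim\|\mathcal F(\delta,h)-\mathcal F(\delta,h')\|. \tag{24}$$
We construct polynomials $P_n=\sum_{k=1}^nv_k\delta^k$ with $\mathcal F(\delta,P_n(\delta))=O(\delta^{n+1})$, starting from $P_0=0$.

Suppose $\mathcal F(\delta,P_n)=\rho\,\delta^{n+1}+O(\delta^{n+2})$. By (24) the vectors $x_i=(h_i-P_n(\delta_i))/\delta_i^{n+1}$ are bounded, and it follows that $\mathcal Tx_i\to-\rho$. As $\mathcal T$ is bounded below, the $x_i$ converge to a vector $v_{n+1}$ with $\mathcal Tv_{n+1}=-\rho$. This completes the induction.

Write $\mathcal Th-\mathcal F(\delta,h)=\sum_{a,b}\delta^aN_{ab}(h,\dots,h)$, where $N_{ab}$ is $b$-linear and $N_{00}=N_{01}=0$. Choose $K$ with $\|h\|\le K\|\mathcal Th\|$. By induction, $\|v_n\|$ is at most the $n$-th Taylor coefficient of the solution of
$$x=K\sum_{a,b}\|N_{ab}\|\,\delta^ax^b,\qquad x(0)=0 .$$
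This solution is holomorphic by the scalar implicit function theorem. So $h(\delta)=\sum_nv_n\delta^n$ converges and solves $\mathcal F=0$. Uniqueness follows from (24). ∎

## Appendix C. Proof of Lemma 11

The dual of $H^1(\Lambda)$ consists of the $H^{-1}$ distributions supported in $\Lambda$. Write $\|\cdot\|_*$ for its norm, and put $\Delta_\epsilon=C-C_\epsilon$.

By (H1), $\Delta_\epsilon$ is the sum of a $\mathcal C^2$ kernel and, on each component, a compactly supported convolution kernel whose second derivative is a finite measure. Both define bounded forms on $H^{-1}$.

Fix a small $\epsilon_0$. For $\epsilon<\epsilon_0$, the form $\Delta_\epsilon-\Delta_{\epsilon_0}=C_{\epsilon_0}-C_\epsilon$ has Fourier multiplier
$$\frac8{k^2}\int_\epsilon^{\epsilon_0}\frac{\sin^2(kt/2)}{t^2}\,dt\ \sim\ \frac4{k^2}\Big(\frac1\epsilon-\frac1{\epsilon_0}\Big)\qquad(|k|\to\infty).$$
So $\Delta_\epsilon$ increases as $\epsilon$ decreases. Moreover there are $\epsilon_1>0$ and a compact form $\Theta$, coming from bounded frequencies, such that
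$$\Delta_\epsilon(\psi,\psi)\ge\|\psi\|_*^2-\Theta(\psi,\psi)\qquad\text{for all }\epsilon\le\epsilon_1 .$$
In particular these forms are sequentially weakly lower semicontinuous.

Suppose none of them is coercive. Choose $\psi_n$ with $\|\psi_n\|_*=1$ and $\Delta_{1/n}(\psi_n,\psi_n)\le1/n$, and let $\psi$ be a weak limit point. Then $\Theta(\psi,\psi)\ge1$, so $\psi\ne0$. Monotonicity and lower semicontinuity give $\Delta_\epsilon(\psi,\psi)\le0$ for every $\epsilon\le\epsilon_1$.

As $\epsilon\to0$, the multiplier above increases to that of $C_{\epsilon_0}$, which is comparable to $(1+|k|)^{-1}$. By monotone convergence, $\psi\in H^{-1/2}$ and $C(\psi,\psi)\le0$. This contradicts (H2). ∎
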